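# Exact adaptive pointwise estimation on Sobolev classes of densities along a growing sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density from the Sobolev class $W(\beta,L)$ is estimated at a point $x_0$ after each new observation. We add up the normalized quadratic risks over the sample sizes $n\le N$, and only then take the supremum over the class. For known $\beta$, we find the exact asymptotic minimax value of this cumulative risk. The constant is explicit and of Pinsker type. For $\beta$ unknown in a discrete set, the exact adaptive constant is the larger of this constant and the adaptive constant for a single sample size. When the set is unbounded, this gives a threshold $\beta^*\approx1.82$. Below it adaptation costs a constant factor, and above it adaptation costs nothing, even in the constant. One sequence of estimators, which uses neither $\beta$, $L$ nor $N$, attains these bounds.

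**Keywords** Density estimation, cumulative pointwise risk, exact constant, Mellin transform, sharp adaptation

**MSC (2020):** Primary 62G07; secondary 62G20, 62C20.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent observations with an unknown density $f$ on $\mathbb R$. We estimate $f(x_0)$ at a given point $x_0$. Write $\mathcal Fg(u)=\int g(x)e^{-iux}dx$ and, for $\beta>1/2$ and $L>0$,
$$|g|_\beta^2=\frac1{2\pi}\int|\mathcal Fg(u)|^2|u|^{2\beta}du,\qquad W(\beta,L)=\Big\{f\ge0:\int f=1,\ |f|_\beta\le L\Big\}.$$
We use throughout the notation
$$\theta=\frac1{2\beta},\qquad\kappa=1-\theta,\qquad s=\beta-\frac12 .$$

The minimax quadratic risk over $W(\beta,L)$ is of order $n^{-\kappa}$. For unknown $\beta$ the order becomes $(\log n/n)^\kappa$, and Butucea [3] found the exact constant. These results describe one sample size at a time, and their least favourable densities change with $n$. A statistician who updates the estimate as data arrive, however, faces the same density at every $n$. How much can one density cost along the whole sample, and what is then the price of adaptation?

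Call a *procedure* a sequence $\hat f=(\hat f_n)$ of estimators of $f(x_0)$, with $\hat f_n$ based on $X_1,\dots,X_n$. Its cumulative risk is
$$S_{N,\beta}(\hat f,f)=\kappa\sum_{n=1}^N\frac1n\,n^{\kappa}E_f\big(\hat f_n-f(x_0)\big)^2. \tag{1.1}$$
Each risk is divided by the minimax rate, and each doubling of the sample receives the same weight. Since $\kappa\sum_{n\le N}n^{-\theta}\sim N^\kappa$, one may also read $N^{-\kappa}S_{N,\beta}$ as a weighted mean of the risks up to time $N$. Summing the known bounds gives the order $\log N$ for known $\beta$, and $(\log N)^{1+\kappa}$ for unknown $\beta$. The correct order turns out to be $(\log N)^\kappa$ in both cases.

The logarithmic price of pointwise adaptation was discovered by Lepskii [14]; see also Brown and Low [1]. In Gaussian white noise, exact adaptive constants are due to Lepski and Spokoiny [15], Tsybakov [17], and Klemelä and Tsybakov [13]. For known $\beta$ and a single sample size, linear estimators are within a factor $1.25$ of the minimax risk in that model (Donoho and Liu [8]), but we know of no explicit minimax constant.

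The integrated quadratic risk behaves differently. Its minimax constant was found by Pinsker [16], and adaptive density estimators attain it (Efromovich [9], Golubev [12]). Cai and Low [4] pass from the pointwise to the integrated risk by averaging over shrinking neighbourhoods of $x_0$. Brown, Low and Zhao [2] show that asymptotics at a fixed function allow superefficiency. The criterion (1.1) involves no averaging in space, and our bounds on it are uniform in $f$. We have not found it studied before.

In this paper we compute the exact minimax constant and the exact adaptive constant for (1.1), and we construct a procedure that attains them. In the Mellin variable, the choice of the kernel becomes an extremal problem for functions on a strip, with an $\mathbb L_2$ norm on one side and an $\mathbb L_\infty$ norm on the other. Three-lines problems of this kind were solved, in connection with the Cwikel–Lieb–Rozenblum inequality, by Carvalho Corso and Ried [6] and Carvalho Corso [5]. We derive what we need directly from classical outer functions.

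## 2 Results

Let $B=\{\beta_1<\beta_2<\cdots\}\subset(1/2,\infty)$ be a finite or infinite sequence, and put $\bar\theta=\inf_{\beta\in B}1/(2\beta)$. As in [3], we exclude very small values of $f(x_0)$ by setting
$$W_N(\beta,L)=\{f\in W(\beta,L):f(x_0)\ge\rho_N\}.$$
We assume that $\rho_N\to0$ and $\rho_N\ge(\log N)^{-\alpha}$ for some $\alpha<1$. This is slightly more restrictive than the condition in [3]. The maximal normalized risk is
$$R_{N,\beta,L}(\hat f)=\sup_{f\in W_N(\beta,L)}\frac{S_{N,\beta}(\hat f,f)}{L^{2\theta}\,(f(x_0)\log N)^{\kappa}} .$$

Let $K_\beta$ be the kernel used in [3], given by $\mathcal FK_\beta(u)=(1+|u|^{2\beta})^{-1}$. Beta integrals give
$$k_0:=K_\beta(0)=\frac{\theta}{\sin\pi\theta},\qquad\nu^2:=\|K_\beta\|_2^2=\kappa k_0,\qquad b^2:=|K_\beta|_\beta^2=\theta k_0 .$$

### 2.1 The adaptive procedure

Put $T_n=\log\max(n,16)$ and $\ell_n=\log T_n$. We write $[x\pm r]$ for $[x-r,x+r]$. For $\beta\in B$, let $\beta^+$ be the next element of $B$ and let $d=\min(1,\beta^+-\beta)$, with $d=1$ if there is no next element. The objects below depend on $\beta$, and we show this dependence only when needed. Let
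$$\hat m_n(h)=\frac1{nh}\sum_{i=1}^nK_\beta\Big(\frac{X_i-x_0}h\Big).$$

*First step: a preliminary estimator.* Put
$$\hat y_n=\tfrac12n^{-3/4}\,\#\{i\le n:|X_i-x_0|\le n^{-1/4}\}+2/T_n .$$

*Second step: an estimator for given $\beta$.* Let
$$I_n=[\hat m_n(n^{-\theta})\pm\ell_nn^{-\kappa/2}].$$
Let $\bar h_n$ be the smallest of the numbers $1,e^{-1},e^{-2},\dots$ that is at least $n^{-1/(2\beta+2d)}$. Fix an integer $r>1/\kappa$, put $N_j=(j!)^r$, and call $\{n:N_j\le n<N_{j+1}\}$ the $j$th block.

Lemma 3.3 below provides kernels $H_1,H_2,\dots$. Each triple $\tau=(\tau_1,\tau_2,\tau_3)$ of positive integers defines a candidate $x_n(\tau)$. It is the projection on $I_n$ of

- $\hat m_n(\bar h_n)$, if $n\le N_{\tau_3}$;
- the kernel estimator with kernel $H_{\tau_1}$ and bandwidth $(\tau_2/n)^\theta$, if $n>N_{\tau_3}$.

Past candidates are scored against later, more accurate estimates. For $n$ in block $j$, let $z_n$ be the projection on $I_n$ of the centre of $I_{N_{j+2}}$, and put
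$$\Lambda_j(\tau)=\kappa\sum_{n\in\text{block }j}n^{-\theta}(x_n(\tau)-z_n)^2,\qquad\mu_j^{-1}=8\ell_{N_{j+1}}^2\big(1+r\log(j+1)\big).$$
For $n$ in block $j$, define $\tilde f_{n,\beta}=\sum_\tau w_j(\tau)x_n(\tau)$, with probability weights
$$w_j(\tau)\propto(\tau_1\tau_2\tau_3)^{-2}\exp\{-\mu_j(\Lambda_{j-2}(\tau)+\Lambda_{j-4}(\tau)+\cdots)\}.$$
Then $\tilde f_{n,\beta}$ lies in $I_n$ and depends only on $X_1,\dots,X_n$.

*Third step: adaptation to $\beta$.* We use Lepski's method in the interval form of Goldenshluger and Nemirovski [11]. Let $\mathcal H_n$ consist of $n^{-\theta}$ and of the numbers $e^{-j/\lceil T_n\rceil}\ge n^{-\theta}$, $j=0,1,\dots$. Put
$$\lambda_n=\sqrt{2(\theta-\bar\theta)\hat y_nT_n}+\ell_n,\qquad J_{n,\beta}=\bigcap_{h\in\mathcal H_n}\Big[\hat m_n(h)\pm\Big(\frac{\nu\lambda_n}{\sqrt{nh}}+\ell_nh^{s+d}\Big)\Big].$$
We go down through the first $\min(n,\operatorname{card}B)$ elements of $B$. At the largest one, set $F_{n,\beta}=\tilde f_{n,\beta}$. At the others, set
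$$F_{n,\beta}=\begin{cases}\text{the projection of }F_{n,\beta^+}\text{ on }J_{n,\beta},&J_{n,\beta}\neq\emptyset,\\ \tilde f_{n,\beta},&J_{n,\beta}=\emptyset.\end{cases}$$
The final estimator $f_n^*$ is the projection of $F_{n,\beta_1}$ on $[0,n]$. Its construction uses only the set $B$.

### 2.2 Statement of results

Define
$$A_\beta=\kappa\,(4\pi)^\theta k_0^{\kappa}\exp\Big\{-\frac2\pi\int_0^{\pi\theta}t\cot t\,dt\Big\},\qquad D_\beta=k_0\,\theta^{-\theta}\Big(\frac{2(\theta-\bar\theta)}{\kappa}\Big)^{\kappa}.$$
When $B$ is unbounded, $D_\beta L^{2\theta}f(x_0)^\kappa$ is the square of the constant $c(\beta,L,2,f(x_0))$ of [3].

**Theorem 2.1** *For all $\beta>1/2$ and $L>0$,*
$$\lim_{N\to\infty}\ \inf_{\hat f}R_{N,\beta,L}(\hat f)=A_\beta .$$

**Theorem 2.2** *For all $\beta\in B$ and $L>0$,*
$$\limsup_{N\to\infty}R_{N,\beta,L}(f^*)\le\max(A_\beta,D_\beta). \tag{2.1}$$
*Conversely, fix $L>0$ and let $\hat f^{(N)}$ be procedures such that $R_{N,\gamma,L}(\hat f^{(N)})\le N^{o(1)}$ for each $\gamma\in B$. Then, for every $\beta\in B$,*
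$$\liminf_{N\to\infty}R_{N,\beta,L}(\hat f^{(N)})\ge\max(A_\beta,D_\beta). \tag{2.2}$$
*Moreover, for all $\beta\in B$ and $L>0$, the risk of $f^*$ at a single sample size satisfies*
$$\limsup_{N\to\infty}\sup_{f\in W_N(\beta,L)}\frac{E_f(f_N^*-f(x_0))^2}{L^{2\theta}(f(x_0)\log N/N)^\kappa}\le D_\beta. \tag{2.3}$$

**Corollary 2.3** *There is a number $\beta^*\in(1,2)$ such that, for unbounded $B$, the adaptive constant $\max(A_\beta,D_\beta)$ equals the minimax constant $A_\beta$ if and only if $\beta\ge\beta^*$. For $\beta\ge\beta^*$ the two constants are equal whatever the set $B$.*

Numerically, $\beta^*\approx1.82$. For $B=\{1,2,3,\dots\}$, adaptation is therefore free at every $\beta\ge2$. At $\beta=1$ the constant rises from $A_1=\sqrt{\pi/8}$ to $D_1=1$. For unbounded $B$ and $\beta\le\beta^*$, the bound of [3] on the risk at time $N$ holds, with the same constant, for the weighted mean of all the risks up to time $N$.

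The maximum in (2.1) reflects two ways in which a density can spend its Sobolev energy. It can spread the energy over all scales, which gives $A_\beta$, or hide it in one narrow bump, which gives $D_\beta$. Both costs are proportional to $(\text{energy})^\theta(\text{logarithmic time})^{1-\theta}$. Mixing them gains nothing, provided that the procedure pays only once for each part of the energy and of the time.

The results concern quadratic loss and each fixed $\beta$ in a discrete set. We do not treat a continuum of regularities.

Section 3 constructs the kernels and proves the corollary. Section 4 contains the probabilistic tools. We prove (2.1) and (2.3) in Section 5, and (2.2) in Section 6. The lower bound by $A_\beta$ is proved for arbitrary procedures, so Theorem 2.1 follows on taking $B=\{\beta\}$ in (2.1).

## 3 Auxiliary results

We take $x_0=0$ and write $y=f(0)$ and $m(h)=E_f\hat m_n(h)$. The letters $C$ and $\eta$ denote positive constants that may change from line to line. They may depend on $\beta,L,B,\alpha$ and on a fixed kernel, but not on $f$, $n$ or $N$. All $o(\cdot)$ terms are uniform in $f$. For $0<U\le\infty$, put
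$$L_U^2=\frac1{2\pi}\int_{|u|\le U}|\mathcal Ff(u)|^2|u|^{2\beta}du .$$

**Proof of Corollary 2.3.** The constant $D_\beta$ is largest when $\bar\theta=0$, so it suffices to treat this case. An integration by parts shows that $Q(\theta)=\log(A_\beta/D_\beta)$ equals
$$(1+\kappa)\log\kappa-\kappa\log2\theta+\theta\log\frac{4\pi}{\sin\pi\theta}+\frac2\pi\int_0^{\pi\theta}\log\sin t\,dt .$$
Hence $Q(1-)=0$, and
$$Q''(\theta)=\frac1\theta+\frac1{\theta^2}+\theta\Big(\frac{\pi^2}{\sin^2\pi\kappa}-\frac1{\kappa^2}\Big)>0 .$$
Also $Q(1/2)=\frac12\log(\pi/8)<0$, while $Q(1/4)>0$ because $A_2=0.406\ldots$ and $D_2=0.368\ldots$. By strict convexity, $Q$ has exactly one zero in $(0,1)$, and this zero lies in $(1/4,1/2)$. $\square$

**Lemma 3.1** *Let $f\in W(\beta,L)$ and $a=\min(s,1/2)$.*

1. *We have $\|f\|_\infty\le C$, $|f(x)-y|\le C|x|^a$, and $f\in W(\gamma,L+1)$ for $1/2<\gamma\le\beta$.*
2. *Let $K\in\mathbb L_2$ satisfy $|K(x)|\le C/|x|$. The estimator with kernel $K$ and bandwidth $h$ has variance at most $\|K\|_2^2(y+Ch^a)/(nh)$. This applies to $K_\beta$.*
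3. *For every $U$, we have $|m(h)-y|\le bL_Uh^s+CU^{-s}$. Also $|m(h)-y|\le C|f|_{\beta+d}\,h^{s+d}$.*

**Proof.** 1. Since $|\mathcal Ff|\le1$, we have $|f|_\gamma^2\le1/\pi+L^2$ for $0\le\gamma\le\beta$. The other claims follow from the Cauchy–Schwarz inequality in the inversion formula.

2. The variance is at most $(nh)^{-1}\int K^2(x)f(hx)dx$, and $\int K^2(x)|x|^adx<\infty$. The kernel $K_\beta$ qualifies because $\mathcal FK_\beta$ has bounded variation.

3. We have
$$|m(h)-y|\le\frac1{2\pi}\int|\mathcal Ff(u)|\frac{|hu|^{2\beta}}{1+|hu|^{2\beta}}du .$$
Apply the Cauchy–Schwarz inequality with weight $|u|^\beta$ separately on $|u|\le U$ and on $|u|>U$, bounding the fraction by 1 on the second set. For the last claim use the weight $|u|^{\beta+d}$. The resulting integral converges because $d<\beta+1/2$. $\square$

Consider the strip $\Sigma=\{-1/2\le\operatorname{Re}z\le s\}$ and the Mellin transform
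$$k(z)=\int_0^\infty\mathcal FK_\beta(u)\,u^zdu=\frac{\pi\theta}{\sin\pi\theta(z+1)},\qquad z\in\Sigma .$$
Plancherel's formula in the variable $\log u$ gives
$$\int|k(-\tfrac12+i\xi)|^2d\xi=2\pi^2\nu^2,\qquad\int|k(s+i\xi)|^2d\xi=2\pi^2b^2. \tag{3.1}$$
We split $k$ into two factors. One will give the kernels, and the other the least favourable prior.

**Lemma 3.2** *In the interior of $\Sigma$ we have $k=O_0O_1$, where $O_0$ and $O_1$ are bounded, analytic, and positive on the real axis. Their moduli extend continuously to $\Sigma$, with $|O_1|=1$ on the left side and $|O_0|=1$ on the right side. The number $\omega=O_1(0)^2$ satisfies*
$$A_\beta=\kappa\,\omega\,k_0^\kappa(\pi\theta^2)^{-\theta}. \tag{3.2}$$

**Proof.** The function $\log|k|$ is harmonic near $\Sigma$. On $\Sigma$ it is bounded above and is $O(1+|\operatorname{Im}z|)$. It is therefore the Poisson integral of its boundary values. Let $\mathcal U_0$ and $\mathcal U_1$ be the contributions of the left and right sides. Both are continuous on $\Sigma$, bounded above and even in $\operatorname{Im}z$. Take $O_j$ analytic with $\log|O_j|=\mathcal U_j$ and $O_j(0)>0$.

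The Poisson formula at $z=0$ reads
$$\log\omega=\int\frac{\theta\sin\pi\theta}{\cosh2\pi\theta\xi+\cos\pi\theta}\,\log\frac{2\pi^2\theta^2}{\cosh2\pi\theta\xi+\cos\pi\theta}\,d\xi .$$
Substitute $e^{2\pi\theta\xi}=\sin t/\sin(\pi\theta-t)$, with $0<t<\pi\theta$. Then
$$2\cosh2\pi\theta\xi+2\cos\pi\theta=\frac{\sin^2\pi\theta}{\sin t\,\sin(\pi\theta-t)},$$
and the Poisson measure becomes $dt/\pi$. Thus
$$\log\omega=2\theta\log(2\pi\theta)-\frac2\pi\int_0^{\pi\theta}\log\frac{\sin\pi\theta}{\sin t}\,dt .$$
The last integral equals $\int_0^{\pi\theta}t\cot t\,dt$, which proves (3.2). $\square$

We regularize the factors by setting $\tilde O_j(z)=O_j((1-\delta_1)z)e^{\delta_2z^2}$ for small $\delta_1,\delta_2>0$. These functions are analytic, with Gaussian decay, on a strip slightly wider than $\Sigma$, and $\tilde O_j(0)=O_j(0)$. Let $\delta_1\to0$ and then $\delta_2\to0$. By (3.1), dominated convergence and the continuity of $|O_j|$,
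$$\int|\tilde O_0(-\tfrac12+i\xi)|^2d\xi\to2\pi^2\nu^2,\qquad\sup_\xi|\tilde O_0(s+i\xi)|\to1, \tag{3.3}$$
$$\int|\tilde O_1(s+i\xi)|^2d\xi\to2\pi^2b^2,\qquad\sup_\xi|\tilde O_1(-\tfrac12+i\xi)|\to1. \tag{3.4}$$

**Lemma 3.3** *For each integer $j\ge1$ there is a real kernel $H_j$, with $|H_j(x)|\le C/|x|$ and $\|H_j\|_2^2\le(1+1/j)\,\omega\nu^2$, that has the following property. Let $f\in W(\beta,L)$, let $\mathcal B(h)$ be the bias of the estimator with kernel $H_j$ and bandwidth $h$, and let $h_n=(t/n)^\theta$ with $t>0$. If $Uh_{n_1}\le1$, then*
$$\kappa\sum_{n>n_1}n^{-\theta}\mathcal B(h_n)^2\le t^\kappa\Big[\Big(1+\frac1j\Big)\frac{\kappa\omega}{\pi\theta}(L^2-L_U^2)+C(Uh_{n_1})^\eta+\frac C{n_1}\Big].$$

**Proof.** Put
$$M(z)=O_1(0)\,\tilde O_0(z)\,\frac{\sin\pi\theta(z+1)}{\sin\pi\theta z}.$$
For small $\eta$, the only pole of $M$ with $-1/2-\eta\le\operatorname{Re}z\le s+\eta$ is at $0$, and its residue is 1. The ratio of sines has modulus 1 on both sides of $\Sigma$. By (3.3), we can choose $\delta_1,\delta_2$ so that
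$$\int|M(-\tfrac12+i\xi)|^2d\xi\le2\pi^2(1+1/j)\,\omega\nu^2,\qquad\sup_\xi|M(s+i\xi)|^2\le(1+1/j)\,\omega .$$
By the residue theorem, there is a real function $\Phi$ on $(0,\infty)$ such that
$$\frac1{2\pi}\int M(x+i\xi)\,v^{x+i\xi}d\xi=\begin{cases}-\Phi(v),&-1/2-\eta\le x<0,\\1-\Phi(v),&0<x\le s+\eta.\end{cases}$$
In particular,
$$|\Phi(v)|+|v\Phi'(v)|\le Cv^{-1/2-\eta},\qquad|1-\Phi(v)|+|v\Phi'(v)|\le Cv^{s+\eta}. \tag{3.5}$$
Define $H_j$ by $\mathcal FH_j(u)=\Phi(|u|)$. This function has bounded variation, so $|H_j(x)|\le C/|x|$. Moreover, $\|H_j\|_2^2=(2\pi^2)^{-1}\int|M(-\frac12+i\xi)|^2d\xi$.

Write $\Xi(v)=v^{-s}(1-\Phi(v))$. Then
$$h^{-s}\mathcal B(h)=-\frac1\pi\int_0^\infty\Xi(hu)\,u^{\beta+1/2}\operatorname{Re}\mathcal Ff(u)\,\frac{du}u .$$
In logarithmic variables this is a convolution with multiplier $M(s+i\xi)$. Hence the contribution of $u>U$ has squared norm in $\mathbb L_2(dh/h)$ at most $(1+1/j)\,\omega(L^2-L_U^2)/\pi$. By (3.5) and the Cauchy–Schwarz inequality, the contribution of $u\le U$ is at most $C(Uh)^\eta$ in absolute value. Therefore
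$$\int_0^{h_{n_1}}h^{-2s}\mathcal B(h)^2\frac{dh}h\le\Big(1+\frac1j\Big)\frac\omega\pi(L^2-L_U^2)+C(Uh_{n_1})^\eta .$$
Multiplied by $\kappa t^\kappa/\theta$, the left side equals $\kappa\int_{n_1}^\infty n^{-\theta}\mathcal B(h_n)^2dn$.

Finally, (3.5) gives $|\mathcal B(h)|+h|\mathcal B'(h)|\le Ch^s$. The integrand thus has derivative $O(t^\kappa n^{-2})$ in $n$, and replacing the integral by the sum costs $O(t^\kappa/n_1)$. $\square$

## 4 Exponential inequalities and exponential weights

### 4.1 Deviation bounds

Put $Z_n=\max_{h\in\mathcal H_n}\nu^{-1}\sqrt{nh}\,|\hat m_n(h)-m(h)|$ and
$$\Omega_{n,\beta}=\{Z_n\le T_n,\ \ y+1/T_n\le\hat y_n\le y+3/T_n\}.$$

**Lemma 4.1** *Uniformly over $f\in W(\beta,L)$, for all fixed $p,c>0$,*
$$P_f(\Omega_{n,\beta}^c)=O(n^{-p}),\qquad P_f(Z_n>c\ell_n)=O(T_n^{-p}),\qquad E_f\operatorname{dist}(y,I_n)^2=O(n^{-\kappa}T_n^{-p}).$$

**Proof.** For $h\in\mathcal H_n$, Bernstein's inequality and Lemma 3.1 give
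$$P_f\big(\sqrt{nh}\,|\hat m_n(h)-m(h)|>\nu x\big)\le2\exp\Big\{-\frac{x^2}{2y+Ch^a+Cxn^{-\kappa/2}}\Big\}. \tag{4.1}$$
Since $\operatorname{card}\mathcal H_n\le CT_n^2$, the bounds on $Z_n$ follow.

The bias of $\hat y_n-2/T_n$ is $O(n^{-a/4})$. By Hoeffding's inequality, its stochastic error exceeds $1/(2T_n)$ with probability at most $2\exp(-2\sqrt n/T_n^2)$.

The centre of $I_n$ is within $(\nu Z_n+bL)n^{-\kappa/2}$ of $y$, so $P_f(y\notin I_n)=O(T_n^{-2p})$. The error of this centre has fourth moment $O(n^{-2\kappa})$. The Cauchy–Schwarz inequality gives the last claim. $\square$

### 4.2 Probability of a false alarm

**Lemma 4.2** *Let $\gamma<\beta$ belong to $B$, and put $\theta_\gamma=1/(2\gamma)$. For $f\in W(\beta,L)$,*
$$P_f\big(\Omega_{n,\gamma}\cap\{y\notin J_{n,\gamma}\}\big)\le Cn^{-(\theta_\gamma-\bar\theta)}T_n^{-4}.$$

**Proof.** All quantities in this proof refer to $\gamma$, and $n$ is large. Since $\gamma+d\le\beta$, Lemma 3.1 gives $|m(h)-y|\le\frac12\ell_nh^{s+d}$.

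If $h\ge n^{-1/(4\gamma+4d)}$, then on $\Omega_{n,\gamma}$ we have $|\hat m_n(h)-m(h)|\le\nu T_nn^{-1/4}h^{s+d}$. The interval indexed by such an $h$ therefore contains $y$.

For smaller $h$, the interval can miss $y$ on $\Omega_{n,\gamma}$ only if the event in (4.1) occurs with
$$x=\sqrt{2(\theta_\gamma-\bar\theta)(y+1/T_n)T_n}+\ell_n .$$
The denominator in (4.1) is then at most $2(y+1/T_n)$. The probability is thus at most $2n^{-(\theta_\gamma-\bar\theta)}e^{-\ell_n^2/C}$. Summing over $h$ completes the proof. $\square$

### 4.3 An oracle inequality

For a sequence $x=(x_n)$ of random variables, put $\|x\|_*^2=\kappa\sum_{n\le N}n^{-\theta}E_fx_n^2$. Thus $S_{N,\beta}(\hat f,f)=\|\hat f-y\|_*^2$.

Projection on $I_n$ increases the distance to $y$ by at most $\operatorname{dist}(y,I_n)$. By Lemma 4.1,
$$\|(\operatorname{dist}(y,I_n))_n\|_*\le C. \tag{4.2}$$
The next proof uses the standard regret bound for exp-concave losses [7], applied separately to even and odd blocks as in [18].

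**Lemma 4.3** *Let $f\in W(\beta,L)$ and $\log(\tau_1\tau_2\tau_3)=O(\ell_N)$. Then*
$$\|\tilde f_{\cdot,\beta}-y\|_*\le\|x(\tau)-y\|_*+O(\ell_N^2).$$

**Proof.** Equip the product of the intervals $I_n$ over block $j$ with the norm $(\kappa\sum n^{-\theta}x_n^2)^{1/2}$. Its squared diameter is at most $1/(2\mu_j)$. Hence $x\mapsto\exp(-\mu_j\|x-z\|^2)$ is concave on this product.

Let $w_0(\tau)\propto(\tau_1\tau_2\tau_3)^{-2}$ be a probability, and put
$$\Psi_j(\mu)=-\mu^{-1}\log\sum_\tau w_0(\tau)\exp\{-\mu(\Lambda_j(\tau)+\Lambda_{j-2}(\tau)+\cdots)\},$$
with $\Psi_0=\Psi_{-1}=0$. By Jensen's inequality, the loss of $\tilde f$ against $z$ on block $j$ is at most $\Psi_j(\mu_j)-\Psi_{j-2}(\mu_j)$. Each $\Psi_j$ is nonincreasing in $\mu$, and $\mu_j$ decreases with $j$. We may therefore replace $\Psi_{j-2}(\mu_j)$ by $\Psi_{j-2}(\mu_{j-2})$, and the bounds telescope. The total loss of $\tilde f$ on blocks $1,\dots,j$ is at most
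$$\sum_{j'\le j}\Lambda_{j'}(\tau)+2\mu_j^{-1}\log(1/w_0(\tau)).$$

Take for $j$ the block that contains $N$. Then $j\le CT_N$ and $\mu_j^{-1}\le C\ell_N^3$. The terms of $\Lambda_j(\tau)$ with $n>N$ add up to at most $\mu_j^{-1}$. Taking expectations, we get
$$\|\tilde f-z\|_*^2\le\|x(\tau)-z\|_*^2+O(\ell_N^4).$$
The centre of $I_n$ has quadratic risk $O(n^{-\kappa})$. Hence, by (4.2),
$$\|z-y\|_*^2\le C+C\sum_j(N_{j+1}/N_{j+2})^\kappa=C+C\sum_j(j+2)^{-r\kappa}\le C .$$
The triangle inequality concludes the proof. $\square$

## 5 Upper bound

Fix $\beta\in B$ and $L>0$, and let $f\in W_N(\beta,L)$. Put
$$T=\log N,\qquad\ell=\ell_N,\qquad V=\max(A_\beta,D_\beta)L^{2\theta}(yT)^\kappa .$$
Since $yT\ge T^{1-\alpha}$, every fixed power of $\ell$ is $o(V)$. Define $t_0$ and $t_1$, both constant multiples of $yT$, by
$$k_0t_0^\kappa=\frac{\kappa\omega}{\pi\theta}t_1^\kappa=\frac{\theta V}{L^2}. \tag{5.1}$$
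By the definition of $D_\beta$ and by (3.2), for every $t>0$,
$$D_\beta=\Big(\frac{k_0t^\kappa}\theta\Big)^\theta\Big(\frac{2(\theta-\bar\theta)k_0t^{-\theta}}\kappa\Big)^\kappa,\qquad A_\beta=\Big(\frac{\kappa\omega t^\kappa}{\pi\theta^2}\Big)^\theta(\omega\nu^2t^{-\theta})^\kappa .$$
Both constants are at most $(V/L^2)^\theta(V/(yT))^\kappa$. It follows that
$$2(\theta-\bar\theta)k_0t_0^{-\theta}\le\frac{\kappa V}{yT},\qquad\kappa\omega\nu^2t_1^{-\theta}\le\frac{\kappa V}{yT}. \tag{5.2}$$

### 5.1 Decomposition of the risk

Let $n$ be large, and suppose that $\Omega_{n,\gamma}$ holds for each of the finitely many $\gamma\le\beta$ in $B$. Since $F_{n,\gamma}\in I_{n,\gamma}\cup J_{n,\gamma}$, comparison with the estimator of bandwidth $n^{-\theta_\gamma}$ gives
$$(F_{n,\gamma}-y)^2\le CT_n^2n^{\theta_\gamma-1}.$$
If $\gamma<\beta$ and $y\in J_{n,\gamma}$, then $|F_{n,\gamma}-y|\le|F_{n,\gamma^+}-y|$. Hence
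$$(f_n^*-y)^2\le(F_{n,\beta}-y)^2+C\sum_{\gamma<\beta}T_n^2n^{\theta_\gamma-1}\mathbf 1\{y\notin J_{n,\gamma}\}.$$
Outside these events we use $0\le f_n^*\le n$. With $\mathcal E_n=\Omega_{n,\beta}\cap\{Z_n\le\ell_n\}$, Lemmas 4.1 and 4.2 yield
$$E_f(f_n^*-y)^2\le E_f\big[(F_{n,\beta}-y)^2\mathbf 1_{\mathcal E_n}\big]+Cn^{-\kappa}T_n^{-2}. \tag{5.3}$$
The last term, and the finitely many small values of $n$, contribute $O(1)$ to $S_{N,\beta}$.

Put $\bar\lambda_n=\sqrt{2(\theta-\bar\theta)yT_n}+5\ell_n$. On $\mathcal E_n$, the set $J_{n,\beta}$ is contained in the nonrandom set
$$\bar J_n=\bigcap_{h\in\mathcal H_n}\Big[m(h)\pm\Big(\frac{\nu\bar\lambda_n}{\sqrt{nh}}+\ell_nh^{s+d}\Big)\Big].$$
Let $n_*$ be the largest $n\le N$ with $\bar J_n\ne\emptyset$. It exists because $\mathcal H_1=\{1\}$. Choose any $y_*\in\bar J_{n_*}$ and put $\Delta=|y_*-y|$.

Let $n\le n_*$. Then $\bar h_n\in\mathcal H_n\cap\mathcal H_{n_*}$, and
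$$\bar h_n^{s+d}+(n\bar h_n)^{-1/2}\le Cn^{-\kappa/2-2\eta},\qquad\frac{\bar\lambda_{n_*}}{\sqrt{n_*}}+\frac{\bar\lambda_n}{\sqrt n}\le C\sqrt{\frac{T_n}n}.$$
So $y_*$ and all points of $\bar J_n$ lie within $C\ell n^{-\kappa/2-\eta}$ of $m(\bar h_n)$. Consequently, for all $x\in\bar J_n$,
$$|x-y|\le\Delta+C\ell n^{-\kappa/2-\eta}.$$
Adding the variance of $\hat m_n(\bar h_n)$, we also have
$$\big(E_f(\hat m_n(\bar h_n)-y)^2\big)^{1/2}\le\Delta+C\ell n^{-\kappa/2-\eta},\qquad n\le n_*. \tag{5.4}$$

On $\mathcal E_n$, either $F_{n,\beta}=\tilde f_{n,\beta}$, or else $n\le n_*$ and $F_{n,\beta}\in\bar J_n$. Since $\kappa\sum_{n\le n_*}n^{-\theta}\le n_*^\kappa$, we obtain
$$S_{N,\beta}(f^*,f)\le\big(n_*^{\kappa/2}\Delta+C\ell\big)^2+\|\tilde f_{\cdot,\beta}-y\|_*^2+C. \tag{5.5}$$

We now split time at $n_*$ and energy at the frequency $U=(n_*\ell/t_0)^\theta$. We shall prove that
$$n_*^\kappa\Delta^2\le V\Big[\theta\frac{L_U^2}{L^2}+\kappa\frac{\log n_*}T\Big]+o(V), \tag{5.6}$$
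and that, for each fixed $j\ge1$,
$$\|\tilde f_{\cdot,\beta}-y\|_*^2\le\Big(1+\frac1j\Big)V\Big[\theta\Big(1-\frac{L_U^2}{L^2}\Big)+\kappa\Big(1-\frac{\log n_*}T\Big)\Big]+o(V). \tag{5.7}$$
The two brackets add up to 1. Hence (5.5)–(5.7) prove (2.1).

### 5.2 Proof of (5.6)

For each $h\in\mathcal H_{n_*}$,
$$\Delta\le\frac{\nu\bar\lambda_{n_*}}{\sqrt{n_*h}}+\ell h^{s+d}+|m(h)-y| .$$
If $\log n_*<\ell^2$, the choice $h=n_*^{-\theta}$ gives $n_*^\kappa\Delta^2\le C\ell^2=o(V)$.

Otherwise, choose $h\in\mathcal H_{n_*}$ with $h=(1+o(1))(t_0/n_*)^\theta$. Then $\ell h^d\to0$ and $Uh\to\infty$, so Lemma 3.1 gives
$$n_*^{\kappa/2}\Delta\le\nu t_0^{-\theta/2}\sqrt{2(\theta-\bar\theta)y\log n_*}+bt_0^{\kappa/2}L_U+o(\sqrt V).$$
We use $(u+v)^2\le u^2/\kappa+v^2/\theta$ and $\nu^2/\kappa=b^2/\theta=k_0$. In both cases,
$$n_*^\kappa\Delta^2\le2(\theta-\bar\theta)k_0t_0^{-\theta}y\log n_*+k_0t_0^\kappa L_U^2+o(V). \tag{5.8}$$
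Now (5.6) follows from (5.1) and (5.2).

### 5.3 Proof of (5.7)

Take $\tau_1=j$ and $\tau_2=\lceil t_1\rceil$. Let $\tau_3$ be the smallest index such that $n_1:=N_{\tau_3}\ge n_*T$. Then $\tau_2,\tau_3\le CT$ and $n_1\le n_*T^C$. By Lemma 4.3, it suffices to prove (5.7) with $x(\tau)$ in place of $\tilde f$. We split the sum over $n\le N$ into three ranges.

For $n\le n_*/T$, we use (4.2) and (5.4). By (5.6), $n_*^\kappa\Delta^2\le CT^\kappa$. This range therefore contributes at most $C(n_*/T)^\kappa\Delta^2+C\ell^2=O(\ell^2)$.

For $n_*/T<n\le n_1$, we use only $x_n(\tau)\in I_n$. The risk is at most $C\ell^2n^{-\kappa}$, so this range contributes $O(\ell^3)$.

For $n>n_1$, consider the estimator with kernel $H_j$ and bandwidth $h_n=(\tau_2/n)^\theta$. We have $Uh_{n_1}\le C(\ell/T)^\theta\to0$. By Lemma 3.3 and (5.1), its squared biases contribute at most
$$(1+1/j)\,\theta V(1-L_U^2/L^2)+o(V).$$
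By Lemma 3.1, (5.2) and $n_1\ge T$, its variances contribute at most
$$\kappa\|H_j\|_2^2\,\tau_2^{-\theta}\sum_{n_1<n\le N}\frac{y+Ch_n^a}n\le(1+1/j)\,\kappa V\Big(1-\frac{\log n_*}T\Big)+C .$$
By (4.2), projection on $I_n$ adds only $O(\sqrt V)$. This proves (5.7).

### 5.4 Proof of (2.3)

Apply (5.3) with $n=N$. Since $\tilde f_{N,\beta}\in I_N$, we have $N^\kappa E_f(\tilde f_{N,\beta}-y)^2\le C\ell^2$.

If $\bar J_N\neq\emptyset$, then $n_*=N$. The proof of (5.8) applies to every $y_*\in\bar J_N$, and with $t_0$ replaced by $uyT$ for any fixed $u>0$. Therefore
$$N^\kappa E_f(f_N^*-y)^2\le k_0\big[2(\theta-\bar\theta)u^{-\theta}+u^\kappa L^2+o(1)\big](yT)^\kappa .$$
The infimum over $u$ of $k_0[2(\theta-\bar\theta)u^{-\theta}+u^\kappa L^2]$ is $D_\beta L^{2\theta}$. $\square$

## 6 Lower bound

### 6.1 The perturbations

For $v\in\mathbb R$, write $G_v(x)=e^{-sv}G(e^vx)$. Then $(G_v)_w=G_{v+w}$, $|G_v|_\beta=|G|_\beta$ and $\|G_v\|_2=e^{-\beta v}\|G\|_2$. Let $\mathbb H^\beta$ be the Sobolev space with norm $\|G\|_2+|G|_\beta$.

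**Lemma 6.1** *For each $\varepsilon\in(0,1)$ there exist a real $G\in C_c^\infty$ with $\int G=0$, and a real, continuous, compactly supported $c$, such that $\phi=\int c(v)G_v\,dv$ is nonzero and*
$$\frac{\phi(0)^2}{\|\phi\|_2^{2\kappa}(\|c\|_2|G|_\beta)^{2\theta}}\ge(1-\varepsilon)\frac{A_\beta}{\kappa^{1+\kappa}},\qquad\frac{G(0)^2}{\|G\|_2^{2\kappa}|G|_\beta^{2\theta}}\ge(1-\varepsilon)\frac{k_0}{\kappa^\kappa\theta^\theta}.$$

**Proof.** First take $G=K_\beta$. The second ratio then equals $k_0\kappa^{-\kappa}\theta^{-\theta}$. Take also
$$c(v)=\frac1{2\pi}\int\tilde O_1(s+i\xi)e^{-i\xi v}d\xi .$$
Shifting the contour shows that $\int|c(v)|(1+e^{-\beta v})dv<\infty$, and that $\int c(v)e^{v(z-s)}dv=\tilde O_1(z)$ on $\Sigma$. Hence the integral defining $\phi$ converges in $\mathbb H^\beta$, and Fubini's theorem gives
$$\int_0^\infty\mathcal F\phi(u)\,u^zdu=k(z)\tilde O_1(z).$$
Thus $\phi(0)^2=k_0^2\omega$. By (3.1) and (3.4), as the regularization is removed, $\|c\|_2^2\to\pi b^2$ and $\limsup\|\phi\|_2\le\nu$. The first ratio therefore has lower limit at least
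$$\frac{k_0^2\,\omega}{(\kappa k_0)^\kappa(\pi\theta^2k_0^2)^\theta}=\frac{A_\beta}{\kappa^{1+\kappa}} .$$

Fix the regularization and cut off $c$ continuously outside a large interval. Then approximate $K_\beta$ in $\mathbb H^\beta$ by a $C_c^\infty$ function with zero integral. Such functions are dense, since an integral can be cancelled by a wide flat bump of small norm. These two operations change all the quantities involved arbitrarily little. $\square$

Fix a small $\varepsilon>0$, take $G,c,\phi$ from the lemma, and put $T=\log N$. Let $f_0$ be a centred Gaussian density, wide enough that $|f_0|_\beta\le\varepsilon L$. The number $y_0=f_0(0)$ is fixed, so $y_0>2\rho_N$ for large $N$.

### 6.2 Proof of the bound by $A_\beta$

We superpose independent multiples of the dilates of $G$. Put
$$\delta=\frac1T,\qquad\mathcal V=\delta\mathbb Z\cap[\sqrt T,\theta T],\qquad L'=(1-3\varepsilon)L,\qquad\sigma^2=\frac{L'^2}{\theta T|G|_\beta^2}.$$
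For $\zeta\in\mathbb R^{\mathcal V}$, let
$$g_\zeta=\sigma\sqrt\delta\sum_{v\in\mathcal V}\zeta_vG_v,\qquad f_\zeta=f_0+g_\zeta .$$

*The prior.* If $\zeta$ has the standard Gaussian density $\varphi$, the mean of $|g_\zeta|_\beta^2$ tends to $L'^2$. Its variance is $2\sigma^4\delta^2\sum_{v,v'}\langle G,G_{v-v'}\rangle_\beta^2$, where $\langle\cdot,\cdot\rangle_\beta$ is the inner product associated with $|\cdot|_\beta$. This variance tends to 0, because $\langle G,G_v\rangle_\beta\to0$ as $|v|\to\infty$.

Let $\chi$ be smooth with values in $[0,1]$, equal to 1 on $[0,(1-2\varepsilon)L]$ and to 0 beyond $(1-\varepsilon)L$. Take the prior density
$$\Pi(\zeta)\propto\chi^2(|g_\zeta|_\beta)\,\varphi(\zeta).$$
Its normalizing constant tends to 1. The $G_v$ have different support radii, so they are linearly independent, and $\Pi$ has compact support.

On this support, $|g_\zeta|_\beta\le(1-\varepsilon)L$, and $g_\zeta$ vanishes for $|x|>Ce^{-\sqrt T}$. Splitting the inversion integral at a frequency $U$ gives
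$$\|g_\zeta\|_\infty\le CUe^{-\sqrt T}\|g_\zeta\|_\infty+CU^{-s}.$$
With $U=T$ we get $\|g_\zeta\|_\infty\to0$ uniformly. Hence, for large $N$, $f_\zeta\in W_N(\beta,L)$. Moreover, $f_\zeta=y_0+o(1)$ on $|x|\le Ce^{-\sqrt T}$.

*The Bayes risk at time $n$.* Let $\partial$ be the derivative in $\zeta$ in a fixed direction. The family $f_\zeta$ is affine, and $\sqrt\Pi$ is smooth with compact support. The van Trees inequality [10] states in this case that every estimator satisfies
$$\int E_{f_\zeta}(\hat f_n-f_\zeta(0))^2\,\Pi(\zeta)d\zeta\ge\frac{(\partial f_\zeta(0))^2}{4\int(\partial\sqrt\Pi)^2+n\sup_{\Pi(\zeta)>0}\int(\partial f_\zeta)^2/f_\zeta}. \tag{6.1}$$

Let $w\in\delta\mathbb Z$ satisfy $w+\operatorname{supp}c\subset[\sqrt T,\theta T]$, and choose the direction $(\sqrt\delta\,c(v-w))_{v\in\mathcal V}$. Its Euclidean norm tends to $\|c\|_2$. We have $\partial f_\zeta=\sigma(\phi^\delta)_w$, where the Riemann sum $\phi^\delta=\delta\sum_{v\in\delta\mathbb Z}c(v)G_v$ tends to $\phi$ in $\mathbb H^\beta$.

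The derivative of $\chi(|g_\zeta|_\beta)$ in this direction is at most $\|\chi'\|_\infty\sigma|\phi^\delta|_\beta=o(1)$ in absolute value. Consequently $4\int(\partial\sqrt\Pi)^2\le\|c\|_2^2+o(1)$. With $x=e^{-2\beta w}$, the right side of (6.1) is therefore at least
$$(1+o(1))\frac{\phi(0)^2x^\kappa}{X+Yx},\qquad X=\frac{\|c\|_2^2}{\sigma^2},\quad Y=\frac{n\|\phi\|_2^2}{y_0},$$
uniformly in $n$ and $w$.

The maximum of $x^\kappa/(X+Yx)$ is $\theta^\theta\kappa^\kappa X^{-\theta}Y^{-\kappa}$. It is attained at $w=\theta\log(n/T)+O(1)$. For large $N$ this value is admissible whenever $T^{2/3}\le\log n\le T$, and rounding it to $\delta\mathbb Z$ costs a factor $1+o(1)$. By Lemma 6.1, the Bayes risk at each such $n$ is at least
$$(1-\varepsilon+o(1))\,\kappa^{-1}A_\beta L'^{2\theta}T^{-\theta}(y_0/n)^\kappa .$$

The prior does not depend on $n$. Multiplying by $\kappa n^{-\theta}$ and summing, we obtain
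$$\int S_{N,\beta}(\hat f,f_\zeta)\,\Pi(\zeta)d\zeta\ge(1-\varepsilon+o(1))A_\beta L'^{2\theta}(y_0T)^\kappa$$
for every procedure. Letting $\varepsilon\to0$ gives $\liminf_N\inf_{\hat f}R_{N,\beta,L}(\hat f)\ge A_\beta$.

### 6.3 Proof of the bound by $D_\beta$

If $\beta=\max B$, then $D_\beta=0$ and there is nothing to prove. Otherwise fix $\gamma>\beta$ in $B$, and take $f_0$ wide enough that also $|f_0|_\gamma\le L$. We reduce the problem to one sample size and then use the two-point argument of [14, 17, 3].

Let $\bar f$ be the average of $\hat f_n^{(N)}$ over $\varepsilon N\le n\le N$, with weights proportional to $n^{-\theta}$. Jensen's inequality gives
$$S_{N,\beta}(\hat f^{(N)},f)\ge(1-\varepsilon^\kappa+o(1))N^\kappa E_f(\bar f-f(0))^2. \tag{6.2}$$
In the same way, the assumption at $\gamma$ gives $E_{f_0}(\bar f-y_0)^2\le N^{\theta_\gamma-1+o(1)}$.

Let $g=(1-\varepsilon)LG_w/|G|_\beta$, with $w$ determined by
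$$N\|g\|_2^2=2(1-\varepsilon)(\theta-\theta_\gamma)y_0T .$$
Then $f_1=f_0+g$ belongs to $W_N(\beta,L)$ for large $N$. The second ratio in Lemma 6.1 is unchanged when $G$ is replaced by $g$. Hence
$$g(0)^2\ge(1-\varepsilon)^3k_0\theta^{-\theta}\Big(\frac{2(\theta-\theta_\gamma)}\kappa\Big)^\kappa L^{2\theta}\Big(\frac{y_0T}N\Big)^\kappa. \tag{6.3}$$
By Markov's inequality, the event $\mathcal A=\{|\bar f-y_0|>\varepsilon|g(0)|\}$ satisfies
$$P_{f_0}(\mathcal A)\le N^{-(\theta-\theta_\gamma)+o(1)}.$$

We have $\int g=0$ and $\|g\|_\infty\to0$, and the support of $g$ shrinks to $0$. So under $P_{f_1}$ the sum $\sum_{i\le N}\log(f_1/f_0)(X_i)$ has mean $(1-\varepsilon+o(1))(\theta-\theta_\gamma)T$ and variance $O(T)$. By Chebyshev's inequality,
$$P_{f_1}(\mathcal A)\le N^{(1-\varepsilon/2)(\theta-\theta_\gamma)}P_{f_0}(\mathcal A)+o(1)\to0 .$$
It follows that $E_{f_1}(\bar f-f_1(0))^2\ge((1-\varepsilon)^2+o(1))g(0)^2$.

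Insert this and (6.3) in (6.2). Letting $\varepsilon\to0$ and taking the supremum over $\gamma\in B$, we obtain the lower bound $D_\beta$. Together with Section 6.2, this proves (2.2). $\square$
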